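# The Price of Never Discarding a Support Vector in Online Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Passive Aggressive learning (Lu et al., 2015) limits the size of an online multiple kernel classifier by sampling support vectors and never removing them. With $m$ kernels, $T$ rounds, comparator norm $U$ and $B$ support vectors in total, its stated regret term is of order $UT\sqrt{m/B}$. We determine how far this can be improved by any learner that never removes a support vector. For the hinge loss, sequences fixed in advance, $U\ge2$ and an expected budget $B\le T$, the minimax regret against the best kernel is
$$\Theta\big(T\min\{1,\;U\sqrt{\ln m/B}\}\big).$$
The factor $\ln m$ persists for arbitrarily long sequences, where a learner that may discard avoids it. Against the best convex combination of kernels, the same rate holds up to a factor $O(\ln 2B)$. If the budget instead limits the number $K\le T$ of kernels ever used, the rate against combinations is $\Theta(T\min\{1,U\sqrt{\ln m/K}\})$ for $m\ge 9K^2$. The budgets count what enters the classifiers, and auxiliary computation is not charged.

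## 1 Introduction

An online multiple kernel learner maintains a classifier for each of $m$ kernels and combines them (Hoi et al., 2013). The cost of a prediction is the total number of support vectors (SV's) of these classifiers. Most budget algorithms control this number by discarding SV's (Dekel et al., 2005; Zhao et al., 2012). The Sparse Passive Aggressive (SPA) algorithm of Lu et al. (2015) instead admits SV's by Bernoulli sampling and keeps them forever. We call such learners *add-only*.

Lu et al. bound the number of SV's separately for each kernel. In terms of the total $B$, their regret term is of order $UT\sqrt{m/B}$. They remark that in practice all kernels together use few more SV's than the best one. They also formulate the learning task over convex combinations of kernels, although their theorem compares only with the best single kernel. This raises two questions. How many more SV's must an add-only learner use for $m$ kernels than for one? And what does it cost to compete with combinations?

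The closest earlier bounds concern other budgets. Li and Liao (2022) proved an $\Omega(T/\sqrt B)$ lower bound for online kernel selection with $B$ stored examples. They matched it by sharing the examples among kernels, which can amount to $mB$ SV's. Their later hinge loss algorithm has separate buffers, removes SV's, and pays a factor $\sqrt m$ (Li and Liao, 2024). In the batch setting, Jin et al. (2013) limit the number of kernels and Cesa-Bianchi et al. (2015) limit kernel evaluations. None of these works measures the cost of irrevocable choices among kernels.

A natural approach is to follow one kernel at a time and switch rarely. With a small number $S$ of switches, expert algorithms have regret of order $T\ln m/S$, which is optimal (Altschuler and Talwar, 2018). Each switch then has only $B/S$ SV's to spend. Balancing $\ln m/S$ against $\sqrt{S/B}$ leads to the rate $(\ln m/B)^{1/3}$.

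We show that the correct rate is $(\ln m/B)^{1/2}$. Thus, in the setting of Section 2.1, $m$ kernels multiply the required number of SV's by $\Theta(\ln m)$. The lower bound allows arbitrary coefficients and unlimited auxiliary memory. The matching algorithm uses such memory to monitor all kernels, so it shows that the count of SV's is tight and makes no claim about training time. It also extends to convex combinations.

The algorithm stacks online learners as in online gradient boosting (Beygelzimer et al., 2015). Each layer makes one irrevocable choice, using a variant of the rule of Awerbuch et al. (1996) for picking a winner. We also use projection onto stored examples (Orabona et al., 2009) and multilevel sampling (Giles, 2008). The lower bound combines a halving adversary, familiar from expert problems and online covering (Alon et al., 2003), with a sparsity argument of the kind used by Shalev-Shwartz et al. (2010).

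Section 2 defines the problem and the algorithm. Section 3 states the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the appendices.

## 2 Add-Only Online Multiple Kernel Learning

### 2.1 Problem Setting and Preliminaries

Let $\kappa_1,\dots,\kappa_m$, with $m\ge2$, be known kernels with $\kappa_i(x,x)\le1$, and let $\mathcal H_i$ be their Hilbert spaces. Define
$$\|f\|=\min\Big\{\sum_i\|u_i\|_{\mathcal H_i}:\ f=\sum_iu_i\Big\}.$$
This is the smallest norm of $f$ under a convex combination of the kernels (Micchelli and Pontil, 2005). We consider two comparator classes,
$$\mathcal F_1=\bigcup_i\{u\in\mathcal H_i:\|u\|_{\mathcal H_i}\le U\},\qquad \mathcal F_\Delta=\{f:\|f\|\le U\}=\operatorname{conv}\mathcal F_1 .$$

The sequence $(x_1,y_1),\dots,(x_T,y_T)$, with $y_t=\pm1$, is fixed in advance. The learner knows $T$, $U$ and its budget, and may randomize. An SV is a pair $(i,s)$ of a kernel and a round. Starting from $S_1=\emptyset$, round $t$ proceeds as follows.

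1. Before seeing $x_t$, the learner chooses any $f_t\in\operatorname{span}\{\kappa_i(x_s,\cdot):(i,s)\in S_t\}$.
2. It sees $(x_t,y_t)$ and suffers $\ell_t(f_t(x_t))$, where $\ell_t(z)=[1-y_tz]_+$.
3. It forms $S_{t+1}$ by adding any pairs $(i,t)$ to $S_t$.

All decisions may depend on the entire past. The learner has *SV budget* $B$ if $\mathbb E|S_{T+1}|\le B$ on every sequence. It has *kernel budget* $K$ if the expected number of kernels appearing in $S_{T+1}$ is at most $K$ on every sequence. Budgets are positive integers. The regret against a class $\mathcal F$ is
$$\mathbb E\sum_t\ell_t(f_t(x_t))-L_*,\qquad L_*=\min_{f\in\mathcal F}\sum_t\ell_t(f(x_t)).$$
We write
$$R(B)=T\min\{1,\;U\sqrt{\ln m/B}\}.$$

### 2.2 Layered Learning with One Commitment per Layer

The algorithm is a stack of layers, all running at the same time. In each round, a layer receives a classifier from the layer below, possibly modifies it, and passes it up. The bottom layer receives zero, and the output of the top layer is played. No layer affects those below it, so its input is independent of its own random choices.

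There are three variants:

- Variant I competes with $\mathcal F_1$ under an SV budget.
- Variant II competes with $\mathcal F_\Delta$ under a kernel budget.
- Variant III competes with $\mathcal F_\Delta$ under an SV budget.

Put $\Lambda=\lceil\log_2 4m\rceil$ and $n=\lceil T/\Lambda\rceil$. Let $J$ be the largest integer for which $48\Lambda4^J$ is at most the budget. Budgets will be at most $T$, so $4^J\le n$. The layers are grouped, from the bottom, into stages $j=1,\dots,J$.

In stage $j$, a classifier is kept as a sum of $L$ *levels*, $f_t=\sum_{l=1}^Lf_t^l$, with $\|f_t^l\|\le U$. A newly introduced level starts at zero. The parameters of stage $j$ are
$$\epsilon=2^{-j}U,\qquad \mu=L\epsilon,\qquad v=26\mu n,\qquad \nu_l=4^{l-1}\epsilon/U^2 .$$
We use the standard smoothed hinge loss
$$\ell^\mu_t(z)=\max_{0\le s\le1}\{s(1-y_tz)+\mu(1-s^2)/2\}.$$
It is convex, $1$-Lipschitz and nondecreasing in $\mu$. Its derivative is $1/\mu$-Lipschitz, and $\ell_t\le\ell_t^\mu\le\ell_t+\mu/2$.

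For the input of a layer, write $p_t=f_t(x_t)$ and $p_t^l=f_t^l(x_t)$. The remaining choices are as follows.

| Variant | Levels $L$ | Sampling rate $q_l$ | Step $a_l$ | Surrogate $c_t(z)$ |
|---|---|---|---|---|
| I | $1$ | $4^j/n$ | $1$ | $\ell_t^\mu(z)$ |
| II | $1$ | $4^j/n$ | $\mu\nu_l/(1+\mu\nu_l)$ | $(\ell_t^\mu)'(p_t)\,z$ |
| III | $j$ | $4^l/n$ | $\mu\nu_l/(1+\mu\nu_l)$ | $(\ell_t^\mu)'(p_t)\,z$ |

Let $\bar a=(\sum_l1/a_l)^{-1}$ and $Q_t^l(z)=c_t(z)+\nu_lz^2$. Stage $j$ has $M_j=\lceil3^{J-j}\Lambda/\bar a\rceil$ layers.

A layer measures the advantage of kernel $i$ over its input on an interval $I$ by
$$\Gamma_i(I)=\sum_{t\in I}\Big(c_t(p_t)+\sum_l\nu_l(p_t^l)^2\Big)-\min_{\|u\|_{\mathcal H_i}\le U}\sum_{t\in I}c_t(u(x_t)).$$
For each kernel it cuts the rounds into consecutive *trials*. A trial $I$ ends and is *won* as soon as $\Gamma_i(I)\ge v$. Otherwise it ends and is *lost* when it reaches length $n$ or round $T$. The layer commits to at most one trial, before that trial starts.

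> **Algorithm 1: one layer of stage $j$**
>
> **Selection.** Before each trial of each kernel, toss a coin with head probability $2^{W-W'-\Lambda}$, where $W$ and $W'$ count that kernel's earlier wins and losses. Order simultaneous tosses by kernel index. Stop tossing at the first head, and call the selected kernel and trial $(i,I)$. Outside $I$, pass the input on unchanged.
>
> **Initialization.** Draw a level $l$ with probability $\bar a/a_l$, and set $w=0\in\mathcal H_i$. Each round $s\in I$ receives an independent uniform $\omega_s\in[0,1]$. Let $P_t^r$ be the projection onto $\operatorname{span}\{\kappa_i(x_s,\cdot):s\in I,\ s<t,\ \omega_s\le q_r\}$, with $P_t^0=0$.
>
> **For $t\in I$:**
> 1. Put $g_t=(P_t^l-P_t^{l-1})w$.
> 2. Let $h_t$ be the exponentially weighted average of $f_t^l$ and $g_t$, based on their earlier losses $Q_s^l$ in $I$. Use rate $\rho=2\nu_l/(1+2\nu_lU)^2$ and prior weights $1-\beta$ and $\beta=2^{j-J-1}$, respectively.
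> 3. Output the input classifier with $f_t^l$ replaced by $(1-a_l)f_t^l+a_lh_t$.
> 4. After the round, let $\psi_t=(P_t^l-P_t^{l-1})\kappa_i(x_t,\cdot)$. Replace $w$ by the projection of $w-\frac\epsilon2(Q_t^l)'(g_t(x_t))\psi_t$ onto the ball of radius $U$.
> 5. If $\omega_t\le q_l$, add the SV $(i,t)$.

The projections are nested, so $\|g_t\|\le U$, and $g_t$ is spanned by SV's already added. Every level therefore keeps norm at most $U$, and the stack is an add-only learner.

## 3 Theoretical Analysis

We first show that one commitment finds a winning trial with constant probability. In both lemmas, the data and the lower layers are fixed.

**Lemma 1.** *If some kernel has more than $3\Lambda$ trials, the layer selects a won trial with probability at least $1/6$.*

Progress is measured by the potential
$$\Phi=\sum_{t=1}^T\Big(\ell_t^\mu(p_t)+\sum_l\nu_l(p_t^l)^2\Big)-L_* ,$$
which is at least the hinge regret of the classifiers $f_t$. Let $\Phi$ and $\Phi'$ be its values for the input and the output of a layer. A subscript on $\mu$ or $v$ indicates the stage.

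**Lemma 2.** *In all three variants, a layer of stage $j$ satisfies:*

*(a) $\mathbb E[\Phi'-\Phi]_+\le2\bar a4^j\mu_J$;*

*(b) if $\Phi\ge7\Lambda v$, then $\mathbb E\min\{v,[\Phi-\Phi']_+\}\ge\bar av/12$.*

**Remark.** A layer need not find the best kernel. Any won trial lowers the potential, and the best kernel serves only to guarantee enough wins. This is how the algorithm avoids the cost of tracking a leader with few switches.

Stacking the layers gives the regret bounds.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $m\ge2$ kernels, $U>0$ and $B,K\le T$, the following add-only learners exist.*

*(I) A learner with SV budget $B$, norms $\|f_t\|\le U$, and regret at most $C\,R(B)$ against $\mathcal F_1$.*

*(II) A learner that uses at most $K$ kernels on every run, with norms $\|f_t\|\le U$ and regret at most $C\,R(K)$ against $\mathcal F_\Delta$.*

*(III) A learner with SV budget $B$, norms $\|f_t\|\le U\ln 2B$, and regret at most $C\ln(2B)\,R(B)$ against $\mathcal F_\Delta$.*

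**Remark 1.** SPA allows each kernel $\alpha T/\beta$ SV's, where $\alpha\le\beta$ are its sampling parameters. By part (I), this allowance shared among all the kernels suffices for regret $O(U\sqrt{(\beta/\alpha)T\ln m})$.

**Remark 2.** For the kernels $\kappa_i(x,x')=x_ix_i'$ on $[-1,1]^m$, the class $\mathcal F_\Delta$ is an $\ell_1$ ball. Part (II) then gives regret $O(UT\sqrt{\ln m/K})$ with iterates in that ball whose supports have a *union* of size at most $K$.

## 4 Hard Instances

Our hard sequences have a logarithmic number of phases. After each phase, a random half of the informative kernels become useless. An SV therefore stays useful for at most two phases in expectation, whenever it is added. The learner has to rebuild its classifier repeatedly, while the comparator uses kernels that survive to the end.

The labels are chosen so that the comparator minimizes the expected loss of every round, even among classifiers of unbounded norm. Hence the learner cannot spend its budget in one phase to earn a lead that pays for the others.

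**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for $U\ge2$.*

*(a) For $m\ge2$ and $B\le T$, there are $m$ kernels for which every add-only learner with SV budget $B$ has regret at least $c\,R(B)$ against $\mathcal F_1$ on some sequence.*

*(b) For $m\ge9K$, $K\le T$ and the kernels $\kappa_i(x,x')=x_ix_i'$ on $[-1,1]^m$, every add-only learner with kernel budget $K$ has regret at least $cT\min\{1,U\sqrt{\ln(m/K)/K}\}$ against $\mathcal F_\Delta$ on some sequence.*

Since $\mathcal F_1\subseteq\mathcal F_\Delta$, the two theorems give the following minimax regrets, for worst-case kernels, $U\ge2$ and budgets at most $T$.

| Comparator | Budget | Minimax regret |
|---|---|---|
| Best kernel | $B$ SV's | $\Theta(R(B))$ |
| Best combination | $K$ kernels, $m\ge9K^2$ | $\Theta(R(K))$ |
| Best combination | $B$ SV's | $\Omega(R(B))$ and $O(R(B)\ln2B)$ |

**Remark 1.** The logarithm is caused by the ban on removal. Suppose that the learner may discard, and need only hold at most $B$ SV's at a time. Cut the rounds into blocks of length $B$, and let expert $i$ restart projected gradient descent with kernel $i$ in each block. Each expert has regret $O(UT/\sqrt B)$ against its own ball. Sampling one expert per block by Hedge adds $O(U\sqrt{TB\ln m})$. For $T\ge B^2\ln m$ the total is $O(UT/\sqrt B)$, independently of $m$.

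**Remark 2.** Part (a) also holds under the normalization $\kappa_i(x,x)=1$ of Lu et al. Include the round number in $x_t$, and pad each feature vector to unit length with a coordinate private to that round. This changes no inner product between different rounds.

## 5 Conclusions

For add-only learners with the hinge loss on sequences fixed in advance, competing with the best of $m$ kernels takes $\Theta(\ln m)$ times as many support vectors as learning with one. The factor $m$ in the guarantee for SPA can thus be reduced to $\ln m$, and no further, when auxiliary computation is free. Competing with convex combinations costs at most another factor $O(\ln 2B)$ in regret. We do not know whether that factor is necessary, or whether the $\ln(m/K)$ of Theorem 2(b) is attainable when $m$ is close to $K$.

## Supplementary Material

### Appendix A: Proof for Lemma 1

The trials and their outcomes do not depend on the layer's coins. Every lost trial of a kernel, except possibly its last trial, has length $n$. So a kernel loses at most $\lceil T/n\rceil\le\Lambda$ trials.

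If a kernel has more than $3\Lambda$ trials, then $W-W'\ge\Lambda$ before its trial $3\Lambda+1$. One of its coins therefore has head probability exactly one, and a selection is certain.

Now fix any kernel. Let $\pi_s$ be the value of $2^{W-W'-\Lambda}$ after $s-1$ of its trials. Let $\tau_s$ be the probability that no head occurs before the toss for its trial $s$. That trial is selected with probability $\tau_s\pi_s$; if $\pi_s>1$, then $\tau_s=0$. Since $\tau_s$ is nonincreasing, summation by parts gives
$$\sum_s\tau_s(\pi_s-\pi_{s+1})\le\pi_1\le\frac1{4m}.$$
The difference $\pi_s-\pi_{s+1}$ equals $\pi_s/2$ for a lost trial and $-\pi_s$ for a won trial. Summing over kernels yields $\frac12P_{\rm lost}-P_{\rm won}\le\frac14$, where these are the probabilities of selecting a lost and a won trial. They sum to one, so $P_{\rm won}\ge1/6$. ∎

### Appendix B: Proof for Lemma 2

In Steps 1–3, condition on the selected pair $(i,I)$. For the analysis, run the loop of Algorithm 1 for every level $l$, using the same variables $\omega_s$. Denote its mixture by $h_t^l$ and put
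$$G_l=\sum_{t\in I}\big(Q_t^l(p_t^l)-Q_t^l(h_t^l(x_t))\big).$$

**Step 1: if level $l$ is drawn, then $\Phi-\Phi'\ge a_lG_l$.** In Variant I this is an identity. Otherwise, write $a=a_l$, $\nu=\nu_l$, $z=h_t^l(x_t)$ and $D=z-p_t^l$. By smoothness, the term of round $t$ in $\Phi$ changes by at most
$$a(\ell_t^\mu)'(p_t)D+\frac{a^2D^2}{2\mu}+\nu\big(az^2-a(p_t^l)^2-a(1-a)D^2\big).$$
Our choice of $a$ gives $a/\mu=\nu(1-a)$, so the terms in $D^2$ have a nonpositive sum. What remains is $a(Q_t^l(z)-Q_t^l(p_t^l))$.

**Step 2: the mixture.** Drop the index $l$ from $Q_t$ and $\nu$, and let $z_t=g_t(x_t)$. On $[-U,U]$ we have $|Q_t'|\le1+2\nu U$, and $Q_t''\ge2\nu$ almost everywhere. Hence $e^{-\rho Q_t}$ is concave there.

For such losses, the exponentially weighted average has regret at most $\rho^{-1}\ln(1/\pi)$ to an expert of prior weight $\pi$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Here
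$$\rho^{-1}\le1/\nu+4\nu U^2\le2\epsilon4^j .$$
Comparing with $f_t^l$ and using $\ln\frac1{1-\beta}\le2\beta$ gives
$$G_l\ge-2\cdot2^{j-J}\epsilon4^j.\tag{1}$$
Comparing with $g_t$ and using $\ln(1/\beta)\le J-j+1\le4^{J-j}$ gives
$$\sum_{t\in I}Q_t(h_t^l(x_t))\le\sum_{t\in I}Q_t(z_t)+2\epsilon n.\tag{2}$$

Level $l$ has probability $\bar a/a_l$. So Step 1 and (1) give
$$\mathbb E[\Phi'-\Phi]_+\le2\bar a\,2^{j-J}L\epsilon4^j\le2\bar a4^j\mu_J,$$
because $\mu_j\le2^{J-j}\mu_J$. If nothing is selected, then $\Phi'=\Phi$. This proves (a).

**Step 3: the gain on the selected trial.** Let $u$ attain the minimum in $\Gamma_i(I)$. It does not depend on the variables $\omega_s$. Define
$$e_t^r=\langle u,(\mathrm{Id}-P_t^r)\kappa_i(x_t,\cdot)\rangle,\qquad u_t^l=\langle u,\psi_t\rangle=e_t^{l-1}-e_t^l .$$

With step size $\eta=\epsilon/2$, projected gradient descent satisfies (Zinkevich, 2003)
$$\sum_{t\in I}Q_t'(z_t)(z_t-u_t^l)\le\frac{U^2}{2\eta}+\frac\eta2\sum_{t\in I}Q_t'(z_t)^2 .$$
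We also have
$$Q_t(z_t)-Q_t(u_t^l)\le Q_t'(z_t)(z_t-u_t^l)-\nu(z_t-u_t^l)^2,$$
$$Q_t'(z_t)^2\le3+12\nu^2(u_t^l)^2+12\nu^2(z_t-u_t^l)^2 .$$
Since $6\eta\nu\le3/4$, $U^2/(2\eta)=\epsilon4^j\le\epsilon n$ and $|I|\le n$, these combine to
$$\sum_{t\in I}Q_t(z_t)\le\sum_{t\in I}\big(c_t(u_t^l)+2\nu_l(u_t^l)^2\big)+2\epsilon n.\tag{3}$$

Either $L=1$ or $c_t$ is linear. In both cases $\sum_lc_t(p_t^l)=c_t(p_t)$, and
$$\sum_lc_t(u_t^l)=c_t(u(x_t)-e_t^L)\le c_t(u(x_t))+|e_t^L| .$$
Summing (2) and (3) over the levels therefore gives
$$\sum_lG_l\ge\Gamma_i(I)-Y,\qquad Y=4L\epsilon n+\sum_l2\nu_l\sum_{t\in I}(u_t^l)^2+\sum_{t\in I}|e_t^L| .\tag{4}$$

To bound $Y$, fix $r\ge1$. If $\omega_t\le q_r$, the range of $P_t^r$ is extended by the residual of $\kappa_i(x_t,\cdot)$, which has norm at most one. This increases $\|P_t^ru\|^2$ by at least $(e_t^r)^2$. The total increase is at most $U^2$, and $\omega_t$ is independent of $e_t^r$. Hence
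$$\mathbb E\sum_{t\in I}(e_t^r)^2\le U^2/q_r\le U^2n/4^r .$$
The last bound also holds for $r=0$, since $|u(x_t)|\le U$. It follows that $\mathbb E\sum_{t\in I}(u_t^l)^2\le4U^2n/4^{l-1}$, so each level contributes at most $8\epsilon n$ to the mean of the middle term of $Y$. Since $q_L=4^j/n$, Cauchy–Schwarz gives $\mathbb E\sum_{t\in I}|e_t^L|\le\epsilon n$. Altogether, $\mathbb EY\le13\mu n=v/2$.

Suppose the trial is won. Averaging over the level, and using Step 1, $a_l\le1$ and (4),
$$\mathbb E\min\{v,[\Phi-\Phi']_+\}\ge\bar a\,\mathbb E\sum_l\min\{v,[G_l]_+\}\ge\bar a\,\mathbb E(v-Y)\ge\bar av/2.\tag{5}$$

**Step 4: a large potential forces many trials.** We claim that $\max_i\Gamma_i([1,T])\ge\Phi-\mu T/2$. Let $f_*$ attain $L_*$. In Variant I, the claim follows from $\ell_t^\mu\le\ell_t+\mu/2$. In the other variants, use in addition
$$\ell_t^\mu(p_t)-\ell_t^\mu(f_*(x_t))\le c_t(p_t)-c_t(f_*(x_t)),$$
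and the fact that a linear functional has the same minimum over $\mathcal F_\Delta$ as over $\mathcal F_1$.

Each $\Gamma_i$ is subadditive over consecutive intervals. On a single round it is at most
$$(L+1)U+\sum_l\nu_lU^2\le L\epsilon4^j+\epsilon4^j\le v .$$
A trial without its last round has $\Gamma_i<v$, so every trial has $\Gamma_i\le2v$.

If $\Phi\ge7\Lambda v$, then $T\le\Lambda n$ gives $\Gamma_i([1,T])>6\Lambda v$ for some $i$. That kernel has more than $3\Lambda$ trials. Lemma 1 and (5) now prove (b). ∎

### Appendix C: Proof for Theorem 1

Write $B$ for the budget in all three variants. The zero classifier has regret at most $T\min\{1,U\}$. This suffices if $J<1$, since then $B<192\Lambda$. It also suffices if $R(B)=T$. In the remaining case we run the stack.

**Budget.** We use $M_j\bar a\le2\cdot3^{J-j}\Lambda$ and $\sum_j3^{J-j}4^j\le4^{J+1}$.

A layer adds at most $\bar a\sum_lq_ln/a_l$ SV's in expectation. In Variant I the sum equals $4^j$. In Variant III we have $\mu\nu_l=j4^{l-1-j}$, so the sum equals
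$$\sum_{l=1}^j\big(4^l+4^{j+1}/j\big)\le6\cdot4^j .$$
In both cases the expected total is at most $48\Lambda4^J\le B$.

In Variant II, each layer uses at most one kernel and $M_j=3^{J-j}\Lambda(1+4^j)$. At most $8\Lambda4^J\le B$ kernels are used.

The norm bounds follow from $\|f_t\|\le LU$ and $J\le\ln 2B$.

**Regret.** Follow $\Phi$ up the stack. A change of stage does not increase it, because $\mu$ and the $\nu_l$ do not increase. Let $H$ be the sum of the increases $[\Phi'-\Phi]_+$ so far, and put $Z=\Phi-H$. Then $Z\le\Phi$, the sequence $Z$ never increases, and each layer lowers it by $[\Phi-\Phi']_+$. By Lemma 2(a), the final value of $H$ satisfies
$$\mathbb EH\le\sum_j2M_j\bar a4^j\mu_J\le16\Lambda4^J\mu_J\le\mu_JT .$$

Let $b_j=7\Lambda v_j$, so that $b_{j-1}\le2b_j$, and let $Z_j$ be the value of $Z$ after stage $j$. Initially $\Phi\le UT+\mu_1T/2<b_1$, so $Z_1<b_1$.

Fix $j\ge2$, and condition on any outcome of the earlier stages with $Z_{j-1}<b_{j-1}$. For the $k$-th layer of stage $j$, let $\xi_k=\min\{v_j,[\Phi-\Phi']_+\}$. Let $A_k$ be the event that $Z\ge b_j$ before this layer. Before the last layer for which $A_k$ holds, $Z$ has fallen by at most $b_{j-1}$ in this stage. Therefore
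$$\sum_k\mathbf 1_{A_k}\xi_k\le b_{j-1}+v_j\le15\Lambda v_j .$$
Lemma 2(b) gives $\mathbb E[\mathbf 1_{A_k}\xi_k]\ge\Pr(A_k)\,\bar av_j/12$, and $\Pr(A_k)\ge\Pr(Z_j\ge b_j)$. Hence
$$\Pr(Z_j\ge b_j)\le\frac{180\Lambda}{M_j\bar a}\le180\cdot3^{j-J}.$$

Now remove the conditioning. If $j$ is the first stage with $Z_j\ge b_j$, then $Z_J<b_{j-1}\le2^{J-j+1}b_J$. If there is no such stage, then $Z_J<b_J$. Thus
$$\mathbb EZ_J\le b_J+360\,b_J\sum_j(2/3)^{J-j}=O(b_J)=O(\mu_JT),$$
where we used $\Lambda n\le2T$.

The regret is at most $\mathbb E(Z_J+H)=O(\mu_JT)$. Finally, $\mu_J=LU2^{-J}$ and $2^{-J}<\sqrt{192\Lambda/B}$. In the last stage, $L=1$ in Variants I and II, and $L=J\le\ln2B$ in Variant III. ∎

### Appendix D: Proof for Theorem 2

We treat both parts together. Write $B$ for the budget. An *item* is an SV in part (a). In part (b) it is a kernel, acquired when its first SV is added. The number of phases is
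$$N=\min\{T,\,1+\lfloor\log_2m\rfloor\}\ \text{ in (a)},\qquad N=\min\{T,\,1+\lfloor\log_2(m/9B)\rfloor\}\ \text{ in (b)}.$$
Put $d=\lceil8B/N\rceil$, $W=U/10$ and $r=W/\sqrt d$. Split the rounds into $N$ phases, each of length at least $\lfloor T/N\rfloor$.

**Live kernels.** In (a), label $2^{N-1}$ kernels by the strings in $\{0,1\}^{N-1}$. In (b), reserve one kernel, and form $d$ groups of $2^{N-1}$ kernels, each group labelled in the same way. This is possible because $d2^{N-1}\le8m/9\le m-1$.

Draw a uniform hidden string in $\{0,1\}^{N-1}$. A labelled kernel is *alive* in phase $k$ if its first $k-1$ bits agree with the hidden string. Unlabelled kernels are never alive.

**Examples.** Each round independently draws a vector $\sigma\in\mathbb R^d$ and a label. With probability $1/3$, we set $\sigma=0$ and $y=-1$. Otherwise $y=+1$, and $\sigma$ is drawn as follows, where we also fix a vector $w_*$.

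- In (a), $\sigma$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$, and $w_*=(W/\sqrt d)\mathbf 1$.
- In (b), $\sigma$ is uniform on $\{\pm1\}^d$, and $w_*=(W/d)\mathbf 1$.

Let $o=(1-\langle w_*,\sigma\rangle)/(1+W)$, which lies in $[-1,1]$.

In (a), an instance consists of $\sigma$ and the current set of live kernels. Kernel $i$ is the inner product of the feature vectors $(o,\mathbf 1[i\text{ alive}]\,\sigma)/\sqrt2$.

In (b), an instance is a vector in $[-1,1]^m$. The reserved coordinate equals $o$. The coordinate of a live kernel in group $g$ equals $\sigma_g$, and all other coordinates are zero.

**Loss in one round.** Within a phase, every multiple kernel classifier has the form
$$f(x)=b(1-\langle w_*,\sigma\rangle)+\langle w,\sigma\rangle=b+\xi,\qquad \xi=\langle w-bw_*,\sigma\rangle,$$
for some $b\in\mathbb R$ and $w\in\mathbb R^d$. Let $\mathbb E_+$ denote expectation given $y=+1$, under which $\xi$ is symmetric. Using $[z]_+=(z+|z|)/2$, the expected loss of $f$ is
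$$\tfrac13[1+b]_++\tfrac23\mathbb E_+[1-b-\xi]_+\ \ge\ \tfrac23+\tfrac13\mathbb E_+|1-b-\xi| .\tag{6}$$

**The comparator.** The kernels labelled by the hidden string are alive throughout. Using them, and the reserved kernel in (b), one fixed classifier realizes $b=1$ and $w=w_*$ in every phase. Its norm is at most $\sqrt2(1+2W)\le U$, because $U\ge2$. It belongs to $\mathcal F_1$ in (a) and to $\mathcal F_\Delta$ in (b). Its expected loss is $2/3$ in each round. By (6), the learner's expected excess loss is nonnegative in every round.

**Rounds with few live items.** For the learner's classifier, $w$ has at most as many nonzero coordinates as there are items whose kernel is alive. Suppose this number is at most $d/2$. By symmetry of $\xi$,
$$\mathbb E_+|1-b-\xi|=\mathbb E_+\max\{|1-b|,|\xi|\}\ge\max\{|1-b|,\mathbb E_+|\xi|\}.$$
In (a), at least half of the coordinates give $|\xi|=|b|r$, so $\mathbb E_+|\xi|\ge|b|r/2$. In (b), Khinchin's inequality (Szarek, 1976) gives
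$$\mathbb E_+|\xi|\ge\|w-bw_*\|_2/\sqrt2\ge|b|r/2 .$$
Since $\max\{|1-b|,|b|\}\ge1/2$, the excess loss in (6) is at least $\min\{1,r\}/12$.

**Counting live items.** Let $X_k$ be the number of items acquired by the end of phase $k$ whose kernel is alive in phase $k$. Everything the learner has seen by then is independent of the hidden bits $k,k+1,\dots$. An item acquired in phase $k$ is therefore alive in phase $k+s$ with conditional probability at most $2^{-s}$. Hence $\sum_k\mathbb EX_k\le2B$, and Markov's inequality gives
$$\sum_k\Pr(X_k>d/2)\le4B/d\le N/2 .$$
The regret, averaged over the random sequence, is thus at least
$$\frac N2\Big\lfloor\frac TN\Big\rfloor\frac{\min\{1,r\}}{12}\ \ge\ \frac T{48}\min\{1,r\}.$$
The sequence is drawn independently of the learner, so some fixed sequence attains this bound.

Finally, $d\le\max\{1,16B/N\}$ and $W\ge1/5$, which give
$$\min\{1,r\}\ge\tfrac1{40}\min\{1,U\sqrt{N/B}\}.$$
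If $N=T$, the last minimum equals one, because $B\le T$. Otherwise $N$ is at least a constant times $\ln m$ in (a), and a constant times $\ln(m/B)$ in (b). ∎
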